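# The price of single sourcing in logistics network design with vendor managed inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the set-packing model of Shu et al. (2012), each retailer is either dropped or served entirely by one warehouse. We determine how far other replenishment policies can improve on the optimum of this model. Demand rates are constant, warehouses are uncapacitated, and holding costs are no lower at retailers than at warehouses. Cost includes location cost, inventory cost, and forgone margin. Against policies that use at most $k$ warehouses per retailer, the worst-case cost ratio of the model is $\sqrt{\tfrac12\ln k}+o(1)$. Limited flexibility does not remove the gap. With $m$ warehouses and $2\le k\le m$, the worst-case cost ratio of the best $k$-source policy to the best unrestricted policy is $\Theta(\sqrt{\log m/\log k})$, even with identical warehouses on a line in the plane. For profit, we show that with $n$ retailers, dropping single sourcing and all-or-nothing service together can offset multiplying all inventory costs by any factor below $\sqrt n$, and that this threshold is exact.

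*Keywords:* Vendor managed inventory; Multi-echelon inventory; Single sourcing; Set-packing; Worst-case analysis

## 1. Introduction

Under vendor managed inventory (VMI), the supplier decides when each retailer is replenished and from where. Shu et al. (2012) combine these decisions with location and pricing in a set-packing model, which they solve by branch-and-price. They evaluate the inventory cost of each column to within 2% by the formula of Roundy (1985). This guarantee concerns one warehouse and a fixed set of retailers. It does not address the loss caused by dividing the retailers into such sets in the first place.

One might expect this loss to be negligible, since there are no capacities, there is no uncertainty, and inventory costs show economies of scale. Consider, however, two warehouses with ordering cost 1. The holding cost rate is 2 everywhere, and retailer orders are free. Each warehouse has a private retailer with demand rate 1, and both can reach a third retailer with demand rate 8. Single sourcing costs $2\sqrt9+2\sqrt1=8$. Now let the warehouses order alternately, $\tau$ time units apart, and supply the third retailer from every order. The cost is $1/\tau+12\tau$, whose minimum is $4\sqrt3\approx6.93$. Single sourcing is thus 15.5% more expensive, although Roundy's formula is exact here.

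In this paper, we determine how large such effects can be. Our upper bounds allow arbitrary demand rates, reserve prices, and location, transportation and ordering costs. They assume, as usual, that holding costs are no lower at retailers than at warehouses. We obtain three main results.

First, let $\rho(k)$ be the worst-case ratio of the cost of the set-packing optimum to that of the best policy with at most $k$ sources per retailer. Cost includes forgone margin. We prove
$$\sqrt{1+\frac13+\dots+\frac1{2k-1}}\ \le\ \rho(k)\ \le\ \sqrt{\frac12\ln k}+o(1).$$
The difference between the two sides tends to zero as $k\to\infty$.

Second, we show that a few sources per retailer are not enough in the worst case. With $m$ warehouses and $2\le k\le m$, the restriction to $k$ sources can cost a factor of order $\sqrt{\log m/\log k}$, and no more. Whenever $k=o(m)$, it can cost a factor $\sqrt2-o(1)$. These examples lie in the Euclidean plane and have fewer than $2m$ retailers. They use the reserve prices and stepwise delivery charges of Shu et al. (2012). In contrast, the ratio is at most 7 when unit costs are metric and all demand must be met.

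Third, we compare profits. Their ratio is unbounded, so we ask how much higher inventory costs an unrestricted policy can bear and still earn more than the set-packing optimum. With $n$ retailers, the worst-case threshold is exactly a factor $\sqrt n$. With equal demand rates, it is $\frac12\sqrt{\ln n}+o(1)$.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4, 5 and 6 prove the three results in turn. Section 7 treats metric costs, and Section 8 concludes.

## 2. Literature review

One stream of research builds two-echelon inventory costs into network design. Teo and Shu (2004) give a set-partitioning model and solve it by column generation. Shu (2010) proposes a greedy algorithm for it, and Li et al. (2013) give approximation algorithms. Shu et al. (2012) add the reserve prices and retailer selection of Zhang (2001) and Shen (2006). The benchmark in this stream is the best single-sourcing solution. Ozsen et al. (2009) allow multisourcing in a location-inventory model with capacities and random demand.

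The work closest to ours is Lim et al. (2003), on the consolidation of one-warehouse multi-retailer systems. They assume constant demand rates and retailer ordering costs that do not depend on the warehouse. They show that two well-chosen warehouses come within 2% of the optimal replenishment cost, and that one comes within 14.75%. In that setting any warehouse may take over any retailer. We show that no constant guarantee holds for single sourcing once reserve prices limit which warehouses can serve which retailers. We know of no earlier nonconstant lower bound for this ratio, nor of an upper bound for general unit costs.

The idea of staggering several suppliers to reduce stock is well known; see Hum et al. (2005). In manufacturing, Jordan and Graves (1995) and Chou et al. (2010) show that sparse flexibility captures most of the value of full flexibility. Section 5 shows that the corresponding worst-case statement fails here.

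Our proofs borrow several devices: power-of-two rounding (Roundy, 1985), digit reversal (van der Corput, 1935), sparsification by sampling (cf. Chou et al., 2010), exponential clocks (cf. Buchbinder et al., 2013), and filtering and clustering (Shmoys et al., 1997). The truncation in Section 4.2 resembles the one Stein and Weiss (1969) use to sum functions of weak type. We prove what we need of each.

## 3. Model development

### 3.1. Notations and assumptions

We use the data of Shu et al. (2012), shortening their $K_{w,0}$ and $h_{w,0}$ to $K_w$ and $h_w$.

| Symbol | Meaning |
|---|---|
| $I$, $W$ | sets of $n$ retailers and $m$ warehouses |
| $\lambda_i>0$ | demand rate, with $\lambda(S)=\sum_{i\in S}\lambda_i$ |
| $K_w>0$, $K_i\ge0$ | cost of a warehouse order and of a shipment to retailer $i$ |
| $h_w$, $h_i$ | holding cost rates, with $0<h_w\le h_i$ for all $w,i$ |
| $F_w\ge0$ | cost per unit time of an open warehouse |
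| $c(d_{w,0})$, $g(d_{i,w})$ | inbound unit cost and delivery charge, both nondecreasing step functions of distance |
| $v_i$ | reserve price of retailer $i$ |
| $p_w\ge0$ | price chosen for warehouse $w$ |

Warehouse $w$ can serve retailer $i$ only if $p_w+g(d_{i,w})\le v_i$. It then earns the unit margin $p_w+g(d_{i,w})-c(d_{w,0})$. Lead times are zero, and there is no backlogging or transshipment.

Let $\bar r_i$ be the best margin obtainable from $i$ over all warehouses and prices, or zero if no positive margin is obtainable. We define
$$\text{cost}=\sum_i\lambda_i\bar r_i-\text{profit}.$$
Given the prices, let $\ell_{iw}\ge0$ be $\bar r_i$ minus the margin of $w$ at $i$, with $\ell_{iw}=\infty$ if $w$ cannot serve $i$. The index $0$ denotes lost demand, and $\ell_{i0}=\bar r_i$. Cost is then the sum of location cost, inventory cost, and the unit costs $\ell_{iw}$.

Our upper bounds on cost leave the prices unchanged and use only $\ell_{iw}\in[0,\infty]$. They therefore also cover the usual cost-minimization model, in which $\ell_{iw}$ is a transportation cost and $\ell_{i0}=\infty$.

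### 3.2. Model formulation

A *policy* specifies the open warehouses, their prices, a horizon $\theta$, and finitely many orders and shipments in $[0,\theta)$. It starts and ends without stock and is then repeated. At time $t$, the demand of retailer $i$ is met with units that came through a warehouse $\sigma_i(t)$, or is lost, in which case $\sigma_i(t)=0$. All costs are averages per unit time.

An infinite schedule that starts empty can be cut at any time by cancelling the units not yet sold. Finite horizons therefore lose nothing in the infimum, and we use infinite schedules when convenient.

A *source* of $i$ is a warehouse that ever ships to $i$. Let $C_k$ be the infimum cost of policies with at most $k$ sources per retailer. Thus $C_m$ is the unrestricted optimum.

A *design* is a feasible solution of the set-packing model $(P)$ of Shu et al. (2012). It assigns disjoint sets of retailers to warehouses, serves them fully, and drops the others. A column $(w,S)$ has inventory cost $\bar I(w,S)$, the infimum cost of meeting all demand of $S$ from $w$. Let $C_P$ be the least cost of a design. We study
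$$\rho(k)=\sup\frac{C_P}{C_k},\qquad \rho(k,m)=\sup\frac{C_k}{C_m}.$$
The first supremum is over all instances, and the second is over instances with $m$ warehouses, in both cases with positive denominator.

All our examples have *standard costs*:
$$K_w=1,\qquad h_w=h_i=2,\qquad K_i=F_w=0 .$$
Each column is then an economic order quantity (EOQ) problem, so $\bar I(w,S)=2\sqrt{\lambda(S)}$.

Two variations of $(P)$ leave our results unchanged. First, $\bar I$ may be replaced by Roundy's lower bound, which is exact for standard costs. Second, a warehouse may be allowed to appear in several columns. The designs we construct use each warehouse once, and in our examples one price is best for every column, so merging columns never hurts.

### 3.3. Cost estimates

Every upper bound below starts from a fixed policy of finite cost. In these proofs we may assume $K_i>0$. Indeed, raising $K_i$ slightly changes the cost of that policy arbitrarily little and cannot improve any optimum.

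Let $y_w$ be the number of orders of $w$ per unit time. Let the *age* $a_w(t)$ be the time since its latest order, or $\infty$ before its first order. Draw $t$ uniformly from $[0,\theta)$, and put $\pi_{iw}=\Pr[\sigma_i=w]$ for $w\in W\cup\{0\}$. The cost of the policy is $R+A+B+H$, where
$$R=\sum_{w\text{ open}}F_w+\sum_i\sum_{w\in W\cup\{0\}}\lambda_i\ell_{iw}\pi_{iw},\qquad A=\sum_wK_wy_w,$$
$B$ is the retailers' ordering cost, and $H$ is the total holding cost. Write $e_i=\sqrt{2K_i\lambda_ih_i}$ and $\eta=\sqrt{9/8}$. The notation $\mathbb E[X;E]$ means the expectation of $X$ restricted to the event $E$.

**Lemma 1.** *On $[0,\infty)$, the age $a_w$ has a density bounded by $y_w$. Moreover, for every $x>0$,*
$$\sum_i\sum_{w\in W}\lambda_ih_w\,\mathbb E[a_w;\sigma_i=w]\le H,\tag{1}$$
$$\sum_ie_i(1-\pi_{i0})\le xB+H/x.\tag{2}$$

**Proof.** After each of the $\theta y_w$ orders, the age grows at unit speed and takes each value at most once before the next order. This gives the density bound.

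A unit sold at time $t$ through $w$ has been held for at least $a_w(t)$, at a rate of at least $h_w$. This gives (1).

A shipment that covers $u$ time units of demand costs at least $\lambda_ih_iu^2/2$ to hold at the retailer. Since $e_iu\le xK_i+\lambda_ih_iu^2/(2x)$, summing over shipments and dividing by $\theta$ gives (2). □

**Lemma 2.** *For every column,*
$$\bar I(w,S)\le\sqrt{2K_wh_w\lambda(S)}+\eta\sum_{i\in S}e_i.\tag{3}$$

**Proof.** Let $w$ order every $T$ time units. Let retailer $i$ order every $T_i=2^jT$ time units, with $j\in\mathbb Z$ chosen so that $T_i$ is within a factor $\sqrt2$ of its EOQ interval. Its own cost is at most $\frac12(\sqrt2+1/\sqrt2)e_i=\eta e_i$. The warehouse holds on average $\lambda_i\max\{T-T_i,0\}/2$ units for it. The warehouse cost is therefore at most $K_w/T+h_w\lambda(S)T/2$. Minimizing over $T$ gives (3). □

## 4. The price of single sourcing

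In this section, we determine $\rho(k)$ up to an additive term that tends to zero. Put
$$Q_k=\sum_{j=1}^k\frac1{2j-1}=\frac12\ln k+O(1).$$

### 4.1. Constructing a lower bound

Take $k$ warehouses with standard costs and $c\equiv0$. Create one retailer for each nonempty $N\subseteq W$. It lies at distance 1 from the warehouses in $N$ and at distance 2 from the others. Let every reserve price be $V$, and let $g(1)=0$ and $g(2)=2V$. Only the warehouses in $N$ can serve retailer $N$, and at price $V$ they forgo no margin. Its demand rate is
$$\lambda_N=\frac14\int_0^1(1-z)^{|N|-1}z^{\,k-|N|-1/2}\ln\frac1z\,dz>0 .$$
Choose $V$ so that $V\lambda_N\ge2Q_k$ for all $N$.

These demands are chosen for the following property. Rank the warehouses in any order, and send each retailer to the first warehouse in its set. The $j$th warehouse receives the sets consisting of itself and any subset of the $k-j$ later warehouses. By the binomial theorem, its load is
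$$\frac14\int_0^1z^{\,j-3/2}\ln\frac1z\,dz=\frac1{(2j-1)^2}.\tag{4}$$

**Proposition 1.** *For every $k\ge1$, $\rho(k)\ge\sqrt{Q_k}$.*

**Proof.** A design that drops a retailer costs at least $2Q_k$. Consider a design that serves everyone, with sets $S_w$. Each $S_w$ contains the retailer $\{w\}$, so $T_w=\lambda(S_w)^{-1/2}$ is finite. The inventory cost is
$$\sum_w\bigl(1/T_w+T_w\lambda(S_w)\bigr).$$
Rank the warehouses by nondecreasing $T_w$. Keeping these intervals fixed, move each retailer to the first warehouse in its set. The sum does not increase, so by (4) the cost is at least
$$\sum_{j=1}^k\min_{T>0}\left(\frac1T+\frac T{(2j-1)^2}\right)=2Q_k.$$
Hence $C_P\ge2Q_k$.

Now set all prices to $V$ and let the warehouses order in rotation, one every $\tau$ time units. Meet each retailer's demand from the latest order placed by a warehouse in its set. Each order contains exactly the units to be sold from it, and they are shipped at once.

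Rank the warehouses by age at each moment. The $j$th has average age $(j-\frac12)\tau$, and its load is given by (4). A unit costs twice its age at sale to hold. The long-run cost is therefore
$$\frac1\tau+\sum_{j=1}^k\frac{(2j-1)\tau}{(2j-1)^2}=\frac1\tau+Q_k\tau .$$
Taking $\tau=Q_k^{-1/2}$ gives $C_k\le2\sqrt{Q_k}$. □

Table 1 shows that the gap is substantial even for few warehouses. By the perturbation argument of Section 3.3, the zero values of $K_i$ and $F_w$ can be made positive with arbitrarily small loss in the ratio.

**Table 1.** Lower bound $\sqrt{Q_k}-1$ on the worst-case excess cost of the best design.

| Warehouses $k$ | 2 | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| Excess (%, rounded) | 15.5 | 23.8 | 33.7 | 46.1 | 57.5 | 71.4 |

### 4.2. Constructing an upper bound

To turn a policy into a design, we observe it at a random time and freeze its assignments. Each warehouse receives a reorder interval proportional to its current age. A warehouse that has just ordered would then order far too often, so its retailers wait for another observation.

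**Proposition 2.** *For every $k\ge1$ and $0<\varepsilon<1$,*
$$\rho(k)\le\frac1{1-\varepsilon}\sqrt{\frac12\ln\Bigl(1+\frac k{\varepsilon^2}\Bigr)+\frac98}.\tag{5}$$
*Consequently, $\rho(k)=\sqrt{\frac12\ln k}+o(1)$ as $k\to\infty$.*

**Proof.** Fix a policy with at most $k$ sources per retailer, and keep its open warehouses and prices. Put $\delta=\varepsilon^2/k$ and $L=\ln(1+1/\delta)$.

*Step 1: The assignment.* Call a time $t$ *bad* for $i$ if $\sigma_i(t)=w\in W$ and $y_wa_w(t)<\delta$. By Lemma 1, a uniform time is bad for $i$ with probability at most $k\delta=\varepsilon^2$.

Draw independent uniform times $t_0,t_1,\dots$, common to all retailers. Assign $i$ to $\sigma_i(t_s)$ in the first round $s$ whose time is not bad for it. Assignment to $0$ means that $i$ is dropped. Retailer $i$ reaches round $s$ with probability at most $\varepsilon^{2s}$, and this event is independent of $t_s$. Hence
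$$\Pr[i\text{ is assigned to }w]\le\frac{\pi_{iw}}{1-\varepsilon^2}\le\frac{\pi_{iw}}{1-\varepsilon},\qquad w\in W\cup\{0\}.\tag{6}$$

*Step 2: The warehouse costs.* Let $S_{w,s}$ be the set assigned to $w$ in round $s$, and let $S_w=\bigcup_sS_{w,s}$. For a parameter $\gamma>0$, put $T_{w,s}=\gamma\varepsilon^{-s}a_w(t_s)$. Subadditivity of the square root and the arithmetic-geometric mean inequality give
$$\sqrt{2K_wh_w\lambda(S_w)}\le\sum_{s:\,S_{w,s}\ne\emptyset}\left(\frac{K_w}{T_{w,s}}+\frac12h_w\lambda(S_{w,s})T_{w,s}\right).\tag{7}$$

If $S_{w,s}$ is nonempty, then $y_w>0$ and $y_wa_w(t_s)\ge\delta$. The variable $y_wa_w$ has density at most 1 and total mass at most 1, so
$$\mathbb E\bigl[1/a_w;\ y_wa_w\ge\delta\bigr]\le y_w\int_\delta^{1+\delta}\frac{dz}z=y_wL .$$
Thus the first terms of (7) in round $s$, summed over $w$, have expectation at most $\varepsilon^sLA/\gamma$.

By (1) and the independence noted in Step 1, the second terms have expectation at most
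$$\frac{\gamma\varepsilon^{-s}}2\,\varepsilon^{2s}\sum_{i}\sum_{w\in W}\lambda_ih_w\mathbb E[a_w;\sigma_i=w]\le\varepsilon^s\,\frac{\gamma H}2 .$$

*Step 3: Balancing.* Sum over $s$ and use (2), (3) and (6). The expected cost of the design is at most
$$\frac1{1-\varepsilon}\left[R+\frac L\gamma A+\eta xB+\Bigl(\frac\gamma2+\frac\eta x\Bigr)H\right].$$
Let $\mu=\sqrt{L/2+9/8}$, $\gamma=L/\mu$ and $x=\mu/\eta$. The coefficients of $A$, $B$ and $H$ in the bracket all equal $\mu$, and $\mu>1$. This proves (5).

With $\varepsilon=1/\ln k$, the right side of (5) is $\sqrt{\frac12\ln k}+O(\ln\ln k/\sqrt{\ln k})$. Proposition 1 gives the matching lower bound. □

## 5. Limited sourcing flexibility

A natural way to strengthen $(P)$ is to allow a few sources per retailer. In this section, we determine the order of the gap that remains.

### 5.1. A lower bound in the plane

Let $b\ge2$ and $D\ge0$ be integers. Place $m=b^D$ warehouses with standard costs at $(0,0),\dots,(m-1,0)$, and let $c\equiv0$.

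For each level $j=0,\dots,D$, divide the warehouses into $m/b^j$ consecutive *blocks* of size $b^j$. Give each block a retailer with demand rate $b^{2j}$ and reserve price $3j+2$. Place it at height $(j+1)m$ above the midpoint of the block. There are fewer than $2m$ retailers.

Put $\Delta_{-1}=0$ and $\Delta_j=\sqrt{(j+1)^2m^2+b^{2j}/4}$. Let $g(d)=3j$ for $\Delta_{j-1}<d\le\Delta_j$, and let $g(d)=3D+3$ for $d>\Delta_D$.

A level-$j$ retailer is farther than $\Delta_{j-1}$ from every warehouse, and the warehouses within distance $\Delta_j$ are exactly those of its block. Only these can serve it. At price 2 they forgo no margin, and a lost unit costs $3j+2\ge2$.

**Proposition 3.** *In this instance,*
$$\frac{C_k}{C_m}\ge\Bigl(1-\frac k{b-1}\Bigr)\sqrt{D+1}.$$

**Proof.** Write the position of a warehouse in base $b$ as $\sum_{s<D}x_sb^s$. Let it charge price 2 and order at the times
$$\tau\Bigl(z+\sum_{s<D}x_sb^{-s-1}\Bigr),\qquad z=0,1,2,\dots.$$
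Within a level-$j$ block, exactly the digits $x_0,\dots,x_{j-1}$ vary. The orders of the block are therefore evenly spaced, $\tau b^{-j}$ apart. Supplying its retailer from each of them gives holding cost $b^{2j}\tau b^{-j}=\tau b^j$. Each level thus costs $m\tau$, and ordering costs $m/\tau$. Optimizing $\tau$ gives $C_m\le2m\sqrt{D+1}$.

Now take a policy with at most $k$ sources per retailer. Call a retailer *shared* if one of its sources is also a source of a retailer at a higher level. There are fewer than $mb^{-j}/(b-1)$ retailers above level $j$. Each has at most $k$ sources, and each warehouse lies in one level-$j$ block. So at most a fraction $k/(b-1)$ of level $j$ is shared.

The unshared retailers have pairwise disjoint sets of sources. Charge each of them for the orders of its sources, the holding of its units, and its lost demand. No cost is charged twice.

An order that covers $u$ time units of the demand of $i$ accounts for at least $1+\lambda_iu^2\ge2\sqrt{\lambda_i}\,u$. Losing $u$ time units costs at least $2\lambda_iu\ge2\sqrt{\lambda_i}\,u$. An unshared level-$j$ retailer is therefore charged at least $2b^j$ per unit time. Summing over retailers gives
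$$C_k\ge2m(D+1)\Bigl(1-\frac k{b-1}\Bigr).\qquad\square$$

In particular, $b=m$ and $D=1$ give $\rho(k,m)\ge\sqrt2-o(1)$ whenever $k=o(m)$.

### 5.2. An upper bound of the same order

The density bound of Lemma 1 implies $\mathbb E[a_w;\sigma_i=w]\ge\pi_{iw}^2/(2y_w)$. With the convention $0/0=0$, inequality (1) gives
$$\sum_i\sum_{w\in W}\lambda_ih_w\frac{\pi_{iw}^2}{y_w}\le2H.\tag{8}$$
We first show that any order rates and demand shares can be turned into a policy. We then make the shares sparse.

**Lemma 3.** *Fix the open warehouses and their prices. Let $y'_w\ge0$, with $y'_w=0$ at closed warehouses. For each $i$, let $(\pi'_{iw})$ be a distribution on $W\cup\{0\}$ that is positive on at most $k$ warehouses, each with $y'_w>0$. Then*
$$C_k\le R'+\sum_wK_wy'_w+\sum_i\sum_{w\in W}\lambda_ih_w\frac{(\pi'_{iw})^2}{y'_w}+\sum_ie_i(1-\pi'_{i0}),$$
*where $R'$ is $R$ evaluated at $\pi'$.*

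**Proof.** Draw the order times in advance from independent stationary Poisson processes of rates $y'_w$.

At each multiple of its EOQ interval, retailer $i$ compares the numbers $y'_wa_w/\pi'_{iw}$ over the warehouses with $\pi'_{iw}>0$. If $\pi'_{i0}>0$, it includes an independent exponential variable of rate $\pi'_{i0}$ for the index $0$. If a warehouse has the smallest number, the retailer receives its next EOQ lot from that warehouse's latest order. Otherwise, it loses the demand of that interval. Order quantities are set accordingly.

The numbers compared are independent exponentials with rates $\pi'_{iw}$. Their minimum has mean 1 and is independent of the minimizing index, which is $w$ with probability $\pi'_{iw}$. Given that $w$ is chosen, the lot has therefore waited there for an expected time $\pi'_{iw}/y'_w$. The expected cost per unit time is the stated sum.

To start without stock, replace the orders before time 0 by one order per warehouse at time 0. The expected cost up to time $\theta$ is then at most $\theta$ times the stated sum, plus a constant. Choose a realization that does at least as well, and let $\theta\to\infty$. □

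**Proposition 4.** *For $2\le k\le m$, $\rho(k,m)=\Theta\bigl(\sqrt{\ln m/\ln k}\bigr)$, with absolute constants. Moreover, as $k\to\infty$, uniformly in $m\ge k$,*
$$(1-o(1))\sqrt{\frac{\ln m}{\ln k}}\le\rho(k,m)\le(1+o(1))\sqrt{\frac{2\ln m}{\ln k}+3}.$$

**Proof.** For the lower bounds, apply Proposition 3 with $D=\lfloor\log_bm\rfloor$, placing any surplus warehouses on the line out of reach. Then $D+1>\ln m/\ln b$. The choice $b=2k+1$ gives the order of growth, and $b=\lceil k\ln k\rceil+1$ gives the asymptotic bound.

For the upper bound, fix any policy. Let $0<\varepsilon<\frac12$ satisfy $q=\varepsilon^4k>1$, and put $J=\lceil\log_q(m/\varepsilon)\rceil$.

*Step 1: One round of sampling.* For $j=0,\dots,J-1$, put a pair $(i,w)\in I\times W$ in class $j$ if $q^{-j-1}<\pi_{iw}\le q^{-j}$. The unclassified warehouse shares of a retailer sum to at most $mq^{-J}\le\varepsilon$.

Let $\nu_j=\max\{1,\varepsilon^4q^j\}$. Independently for all $w$ and $j$, let $\xi_{wj}$ equal $\nu_j$ with probability $1/\nu_j$, and zero otherwise. Define $X_{iw}=\pi_{iw}\xi_{wj}$ for a pair in class $j$. Let $X_{iw}=0$ for an unclassified pair, and let $X_{i0}=\pi_{i0}$.

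For a pair in class $j$, a nonzero $X_{iw}$ exceeds $\varepsilon^4/q=1/k$. Its variance is $\pi_{iw}^2(\nu_j-1)\le\varepsilon^4\pi_{iw}$. Hence $X_i=\sum_{w\in W\cup\{0\}}X_{iw}$ has mean at least $1-\varepsilon$ and variance at most $\varepsilon^4$. Say that $i$ *succeeds* if $X_i\ge1-2\varepsilon$. By Chebyshev's inequality, it fails with probability at most $\varepsilon^2$.

A successful retailer keeps the index $0$ and its warehouses with $X_{iw}>0$. If there are more than $k$ such warehouses, it keeps any $k$ of them, whose values already sum to more than 1. Normalizing the kept values gives a distribution with
$$\pi'_{iw}\le X_{iw}/(1-2\varepsilon).$$

*Step 2: Repetition.* Run independent rounds $s=0,1,\dots$, and let each retailer use its first successful round. For $\gamma>0$, put
$$y'_w=\gamma y_w\sum_{s\ge0}\varepsilon^s\sum_{j<J}\xi^{(s)}_{wj}.$$
Then $\mathbb Ey'_w=\gamma Jy_w/(1-\varepsilon)$.

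Retailer $i$ reaches round $s$ with probability at most $\varepsilon^{2s}$, independently of that round. Thus $\mathbb E\pi'_{iw}\le\pi_{iw}/[(1-2\varepsilon)(1-\varepsilon^2)]$. If it uses round $s$ and $(i,w)$ is in class $j$, then
$$\frac{(\pi'_{iw})^2}{y'_w}\le\frac{\pi_{iw}^2\,\xi^{(s)}_{wj}}{(1-2\varepsilon)^2\gamma y_w\varepsilon^s}.$$
Taking expectations and summing over $s$ gives
$$\mathbb E\frac{(\pi'_{iw})^2}{y'_w}\le\frac{\pi_{iw}^2}{(1-2\varepsilon)^2(1-\varepsilon)\gamma y_w}.$$

*Step 3: Balancing.* Lemma 3, together with (2) and (8), yields
$$C_k\le(1-2\varepsilon)^{-3}\left[R+\gamma JA+xB+\Bigl(\frac2\gamma+\frac1x\Bigr)H\right].$$
Choosing $x=\sqrt{2J+1}$ and $\gamma=x/J$ gives
$$\rho(k,m)\le(1-2\varepsilon)^{-3}\sqrt{2J+1}.$$

For $k$ above an absolute constant, we may take $\varepsilon=1/\ln k$. Then $J\le1+(1+o(1))\ln m/\ln k$, which gives the stated bound. For the finitely many remaining $k$, apply the construction of Proposition 2 to an unrestricted policy. It gives a design with one source per retailer and ratio $O(\sqrt{\ln m})$, which is of the required order. □

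## 6. Profit and the inventory cost factor

We now turn to profit. Here the all-or-nothing assumption matters even with one warehouse. Following the experiments of Shu et al. (2012), multiply all ordering and holding costs by a factor $\alpha>0$. Let $Z_P(\alpha)$ be the best profit of a design, and let $Z^*(\alpha)$ be the supremum profit of all policies.

### 6.1. Serving retailers for part of each cycle

Take one warehouse with standard costs and $c(d_{w,0})=1$. Given positive numbers $r_1>\dots>r_n$, put $d_{i,w}=n+1-i$, $g(d_{i,w})=r_i$ and $v_i=1+r_i$. Price 1 is best and yields the margins $r_i$. Hence $Z_P(1)=0$ whenever
$$\sum_{i\in S}\lambda_ir_i\le2\sqrt{\lambda(S)}\qquad\text{for all }S\subseteq I.\tag{9}$$

Now serve retailer $i$ only for the first $u_i=r_i/(2\alpha)$ time units after each order, with cycle length $u_1$. The profit per cycle is
$$\sum_i(\lambda_ir_iu_i-\alpha\lambda_iu_i^2)-\alpha=\frac1{4\alpha}\sum_i\lambda_ir_i^2-\alpha.\tag{10}$$

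### 6.2. The threshold

**Proposition 5.** *Let $\lambda_{\min}=\min_i\lambda_i$ and*
$$\kappa=\min\left\{\sqrt n,\ \sqrt{\frac14\ln\frac{\lambda(I)}{\lambda_{\min}}+\frac{17}8}\right\}.$$

*(i) Every instance satisfies $Z^*(\kappa\alpha)\le Z_P(\alpha)$ for all $\alpha>0$.*

*(ii) For every $0<\alpha<\sqrt n$, some instance with one warehouse and $n$ retailers has $Z_P(1)=0<Z^*(\alpha)$.*

*(iii) For every $0<\alpha\le\frac12\sqrt{\ln n}$, some such instance has equal demand rates.*

**Proof.** For (ii), take $M>1$, $\lambda_i=M^{2i}$ and $r_i=2(1-1/M)M^{-i}$. If $j$ is the largest index in $S$, the left side of (9) is less than $2M^j$, so (9) holds. Expression (10) is positive when $\alpha<(1-1/M)\sqrt n$, which is true for large $M$.

For (iii), take $\lambda_i=1$ and $r_i=2(\sqrt i-\sqrt{i-1})$. The $|S|$ largest margins sum to $2\sqrt{|S|}$, so (9) holds. Since $r_i\ge1/\sqrt i$, we have $\sum_ir_i^2>\ln n$, and (10) is positive.

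For (i), absorb $\alpha$ into the data and fix a policy. Keep its prices, draw a uniform time $t$, and form the design $S_w=\{i:\sigma_i(t)=w\}$. Its expected total margin equals that of the policy, and its location cost is no greater. It suffices to bound its expected inventory cost by $\kappa(A+B+H)$. We do this for each term in the definition of $\kappa$.

*The first term.* Fix $i$ and $w\in W$ with $\pi_{iw}>0$. Keep the orders of $w$, but only the units and shipments that go from $w$ to $i$. Let $B_{iw}$ and $H_{iw}$ be their contributions to $B$ and $H$.

Delete all times at which $\sigma_i\ne w$, and close the gaps. This preserves the order of events and lengthens no holding time. The resulting schedule meets all demand of $i$ over a horizon $\pi_{iw}\theta$.

Next, stretch time and quantities by a factor $x$. Total ordering cost is unchanged, while total holding cost is multiplied by $x^2$. Therefore
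$$\pi_{iw}\bar I(w,\{i\})\le(K_wy_w+B_{iw})/x+xH_{iw}.$$
Schedules can be superposed, so $\bar I(w,S)\le\sum_{i\in S}\bar I(w,\{i\})$. Summing over $i$ and $w$ with $x=\sqrt n$ gives
$$\mathbb E\sum_w\bar I(w,S_w)\le\frac{nA+B}{\sqrt n}+\sqrt n\,H\le\sqrt n\,(A+B+H).$$

*The second term.* Consider the interval from one order of $w$ to its next order, or to $\theta$. Let $f(a)$ be the value of $\lambda(S_w)$ at age $a$ in this interval. Let $u(z)$ be the measure of $\{a:f(a)>z\}$. This function is constant on $(0,\lambda_{\min})$ and vanishes beyond $\lambda(I)$.

Put $\phi(z)=\lambda_{\min}^{-1/2}$ on $(0,\lambda_{\min})$ and $\phi(z)=1/(2\sqrt z)$ on $[\lambda_{\min},\lambda(I)]$. Integration over level sets gives
$$\int\sqrt{f(a)}\,da=\int\phi(z)u(z)\,dz,\qquad\int af(a)\,da\ge\frac12\int u(z)^2dz.$$
Let $\Phi=\int\phi^2=1+\frac14\ln(\lambda(I)/\lambda_{\min})$. By the Cauchy–Schwarz inequality, for any $\mu>0$,
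$$\int\sqrt{2K_wh_wf(a)}\,da\le2\sqrt{K_w\Phi h_w\int af(a)\,da}\le\mu K_w+\frac\Phi\mu h_w\int af(a)\,da .$$
Sum over intervals and warehouses, and divide by $\theta$. Using (1), (3), and (2) with $x=\mu/\eta$, we obtain
$$\mathbb E\sum_w\bar I(w,S_w)\le\mu A+\mu B+\frac{\Phi+9/8}\mu H .$$
The choice $\mu=\sqrt{\Phi+9/8}$ completes the proof. □

Thus $\sqrt n$ is the smallest factor for which (i) holds on all instances with $n$ retailers. For equal demand rates, the smallest factor is $\frac12\sqrt{\ln n}+o(1)$. Taking $n=2$ and $\alpha=1$ in (ii) also shows that $(P)$ guarantees no positive fraction of the attainable profit.

## 7. Extension to metric unit costs

In Sections 4 and 5, reserve prices make a warehouse unusable beyond some distance. We now show that the cost ratio is bounded if the unit costs instead obey the triangle inequality and all demand must be met. The proof adapts the clustering of Shmoys et al. (1997), and we do not optimize the constant.

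**Proposition 6.** *Suppose that the $\ell_{iw}$ are fixed data with $\ell_{i0}=\infty$, and that $\ell_{iw}\le\ell_{iw'}+\ell_{i'w'}+\ell_{i'w}$ for all $i,i'\in I$ and $w,w'\in W$. Then $C_P\le7C_m$.*

**Proof.** Fix a policy of finite cost. Put $u_i=\mathbb E[\ell_{i\sigma_i}+h_{\sigma_i}a_{\sigma_i}]>0$, and let $N_i$ be the set of open warehouses with $\ell_{iw}\le2u_i$.

By Markov's inequality, with probability at least $\frac12$ some $w\in N_i$ has $h_wa_w\le2u_i$. Lemma 1 then gives $\sum_{w\in N_i}y_w/h_w\ge1/(4u_i)$. So a warehouse $w(i)$ that minimizes $K_wh_w$ over $N_i$ satisfies
$$\frac{K_{w(i)}h_{w(i)}}{4u_i}\le\sum_{w\in N_i}K_wy_w.\tag{11}$$

Scan the retailers by nondecreasing $u_i$. Make $i$ a *center* if $N_i$ is disjoint from the sets of all earlier centers. Every retailer $i$ then has a center $j$ with $u_j\le u_i$ and $N_i\cap N_j\ne\emptyset$. Assign $i$ to $w(j)$, at unit cost at most $6u_i$.

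Bound the square root in (3) using the interval $T=4u_j/(7h_{w(j)})$. By (11) and disjointness, the ordering terms total at most $7A$. The holding term of retailer $i$ is at most $\frac27\lambda_iu_i$. By (1), and (2) with $x=7/\eta$, the design costs at most
$$\tfrac{44}7(R+H)+7A+7B+\tfrac9{56}H\le7(R+A+B+H).\qquad\square$$

## 8. Conclusions and future research

We have measured how far an exact optimum of the set-packing model can be from the best VMI policy. In cost, its worst-case ratio against $k$-source policies is $\sqrt{\frac12\ln k}+o(1)$. Allowing $k\ge2$ sources out of $m$ leaves a ratio of order $\sqrt{\log m/\log k}$. In profit, unrestricted policies can outweigh any inventory cost factor below $\sqrt n$. These gaps come from the feasible set of the model, so no improvement in its solution algorithm can reduce them. They are worst-case results, and we make no claim about their size on typical data.

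Three constants remain open: the exact value of $\rho(k)$ for fixed $k$, the leading constant of $\rho(k,m)$, and the best ratio for metric costs. It would also be useful to develop a column generation method whose columns are groups of warehouses that order in rotation.
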